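# Skipping E steps can speed up the local convergence of mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a non-gaussian kernel, the EM algorithm associated with mean shift needs an inner loop in its M step. Mean shift results from stopping that loop after one iteration, and Carreira-Perpiñán suggested on experimental grounds that this is always the fastest choice. We decide the question for the linear rate of convergence at a nondegenerate mode, measured per inner iteration, when the kernel profile is smooth and log-convex and the length of the inner loop follows a cyclic schedule. No constant length beats mean shift, and no schedule does in dimension 1 or 2. In each higher dimension, mean shift is unbeaten on all data sets if and only if the kernel is Gaussian or of Student type. For every other kernel the gap is unbounded: there are mixtures with full covariances in dimension $O(\log\frac1\epsilon)$ where mean shift has rate above $1-\epsilon$, while a schedule using only one or two inner iterations has rate below $\epsilon$. For a kernel made of two Gaussians this also happens with equal weights and equal, isotropic covariances. For such schedules the dimension is optimal up to a constant factor, and the cycle length up to logarithmic factors.

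**Keywords:** mean-shift algorithm, generalised EM algorithm, rate of convergence, inner iterations, products of positive definite matrices

## 1 Mean shift and the inner loop of its EM algorithm

Mean shift [4, 5, 8] finds the modes of a kernel density estimate by repeated local averaging. It needs no step size, but it often converges slowly. Carreira-Perpiñán [2] showed that it is an expectation-maximisation (EM) algorithm [6] for the Gaussian kernel, and that for other kernels it is one member of a family of generalised EM algorithms. We ask how much can be gained by choosing another member of that family.

Given points $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M\in\mathbb R^D$ and positive definite covariances $\boldsymbol\Sigma_m$, let

$$p(\mathbf x)=\sum_{m=1}^M c_mK(t_m(\mathbf x)),\qquad t_m(\mathbf x)=(\mathbf x-\boldsymbol\mu_m)^T\boldsymbol\Sigma_m^{-1}(\mathbf x-\boldsymbol\mu_m).\tag{1}$$

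The weights $c_m>0$ absorb the mixing proportions and normalisation constants. Scaling them by a common factor changes nothing below. We call (1) a *standard estimate* if the weights are equal and every $\boldsymbol\Sigma_m$ is the identity $\mathbf I$.

**Throughout, $K$ is positive and $C^2$ on $[0,\infty)$, $K'<0$, and $\log K$ is convex.** Examples are the *Gaussian* kernels $K\propto e^{-t/a}$, the kernels of *Student type* $K\propto(1+t/a)^{-b}$ (with $a,b>0$), and finite sums of these.

The E step at $\mathbf v$ computes the responsibilities $p(m|\mathbf v)\propto c_mK(t_m(\mathbf v))$. The M step should maximise $Q(\mathbf u|\mathbf v)=\sum_m p(m|\mathbf v)\log K(t_m(\mathbf u))$. For this, eq. (14) of [2] proposes the *inner iteration* $\mathbf u\leftarrow\mathbf g(\mathbf u,\mathbf v)$, where

$$\mathbf g(\mathbf u,\mathbf v)=\Big(\sum_m w_m\boldsymbol\Sigma_m^{-1}\Big)^{-1}\sum_m w_m\boldsymbol\Sigma_m^{-1}\boldsymbol\mu_m,\qquad w_m=-c_mK(t_m(\mathbf v))\frac{K'(t_m(\mathbf u))}{K(t_m(\mathbf u))}.\tag{2}$$

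An *outer step of length $\ell$* starts from $\mathbf u=\mathbf v$, runs $\ell$ inner iterations and takes the result as the new $\mathbf v$. Mean shift is the case $\ell=1$. Equivalently, an outer step of length $\ell$ consists of $\ell$ mean-shift iterations in which all E steps but the first are skipped.

A *schedule* is a list of lengths $(\ell_1,\dots,\ell_L)$, used cyclically. As in [2], cost is counted in inner iterations, so a cycle costs $N=\ell_1+\dots+\ell_L$. Every schedule is a generalised EM algorithm and never decreases $p$. Indeed, replacing the convex function $\log K$ by its tangents at the values $t_m(\mathbf u)$ gives a lower bound on $Q$ that is exact at $\mathbf u$, and (2) maximises this bound.

Section 3 of [2] compares inner loops of different lengths experimentally and suggests that mean shift is always the fastest. The reported experiment uses a Student's $t$ kernel. Later work has analysed the convergence of mean shift itself [16], partly through its interpretation as bound optimisation [7]. It has also extended the EM view to directional data [17] and developed other accelerations (see [3]). We know of no proof or counterexample for the comparison above.

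Several related results exist outside the mean-shift literature. Lange [11] showed that one Newton iteration in the M step retains the local rate of EM. Meng [13] found counterintuitive rate comparisons for M steps done in blocks of coordinates. Van Dyk [15] used nested EM loops to save on an expensive part of the E step, whereas here a skipped E step earns no saving at all. The linearisation of (2) is a two-stage iteration of the kind studied for nonnegative matrices by Lanzkron, Rose and Szyld [12].

Our construction builds on two ideas. Johnson and Hillar [9] showed that a word in two positive definite matrices can have negative trace in dimension 3, though not in dimension 2. Bochi and Morris [1] showed that, in the absence of domination, small perturbations can average the growth rates of a matrix product. Their perturbations are unrestricted, while ours must keep both factors symmetric.

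Our contributions are the following. Section 2 computes the rate of a schedule. Section 3 confirms the suggestion of [2], in terms of this rate, for constant lengths, for $D\le2$, and for Gaussian and Student-type kernels. Sections 4 and 5 contain the main result: for every other kernel, (1) some schedule beats mean shift on some data set in each dimension $D\ge3$, and (2) with full covariances, the rate can drop from above $1-\epsilon$ to below $\epsilon$ in dimension $O(\log\frac1\epsilon)$. Section 6 proves nearly matching lower bounds on the dimension and the cycle length.

## 2 Rate of convergence of a schedule

Two functions of the kernel will matter:

$$s(t)=1-\frac{K'(t)^2}{K(t)K''(t)},\qquad\theta(t)=-\frac{2tK''(t)}{K'(t)}.$$

Log-convexity means $KK''\ge K'^2>0$. Hence $0\le s<1$, and $\theta(t)>0$ for $t>0$.

*The function $s$ is constant exactly for the Gaussian and Student-type kernels.* Indeed, $(-K/K')'=s/(1-s)$, so $s$ is constant if and only if $-K/K'$ is affine. Integrating gives the two families.

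Let $\mathbf x^*$ be a nondegenerate mode, that is, a stationary point of $p$ with negative definite Hessian. Write $t_m=t_m(\mathbf x^*)$ and define

$$\mathbf A=-\sum_m c_mK'(t_m)\boldsymbol\Sigma_m^{-1},\qquad\mathbf b_m=\mathbf A^{-1/2}\boldsymbol\Sigma_m^{-1}(\boldsymbol\mu_m-\mathbf x^*),$$

$$\mathbf J=2\sum_m c_mK''(t_m)\,\mathbf b_m\mathbf b_m^T,\qquad\mathbf S=2\sum_m c_ms(t_m)K''(t_m)\,\mathbf b_m\mathbf b_m^T,\qquad\mathbf H=\mathbf I-\mathbf J.\tag{3}$$

Differentiate the identity $\sum_m w_m\boldsymbol\Sigma_m^{-1}(\boldsymbol\mu_m-\mathbf g)=\mathbf 0$ at $\mathbf u=\mathbf v=\mathbf x^*$, using $K\,(K'/K)'=sK''$ and $K'^2/K=(1-s)K''$. In the coordinates $\mathbf A^{1/2}(\mathbf x-\mathbf x^*)$, this gives $\partial\mathbf g/\partial\mathbf u=\mathbf S$ and $\partial\mathbf g/\partial\mathbf v=\mathbf J-\mathbf S$. The Hessian of $p$ is $-2\mathbf A^{1/2}\mathbf H\mathbf A^{1/2}$, so in the semidefinite order

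$$\mathbf 0\preceq\mathbf S\preceq\mathbf J\prec\mathbf I.$$

Within an outer step that starts with error $\mathbf z_0$, the linearised errors obey

$$\mathbf z_{i+1}=\mathbf S\mathbf z_i+(\mathbf J-\mathbf S)\mathbf z_0,\tag{4}$$

or $\mathbf z_0-\mathbf z_{i+1}=\mathbf S(\mathbf z_0-\mathbf z_i)+\mathbf H\mathbf z_0$. An outer step of length $\ell$ therefore has Jacobian

$$\mathbf T_\ell=\mathbf I-\mathbf P_\ell\mathbf H,\qquad\mathbf P_\ell=\mathbf I+\mathbf S+\dots+\mathbf S^{\ell-1}.$$

Conjugating by $\mathbf H^{1/2}$ turns $\mathbf T_\ell$ into the symmetric matrix $\mathbf I-\mathbf B_\ell$, where $\mathbf B_\ell=\mathbf H^{1/2}\mathbf P_\ell\mathbf H^{1/2}$. Since $\mathbf I\preceq\mathbf P_\ell\preceq\ell\mathbf I$ and $\mathbf P_\ell\preceq(\mathbf I-\mathbf S)^{-1}\preceq\mathbf H^{-1}$, we have

$$\mathbf H\preceq\mathbf B_\ell\preceq\ell\mathbf H,\qquad\mathbf B_\ell\preceq\mathbf I.\tag{5}$$

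With $\rho$ denoting the spectral radius, the *rate* of a schedule is

$$R=\rho(\mathbf W)^{1/N},\qquad\mathbf W=(\mathbf I-\mathbf B_{\ell_L})\cdots(\mathbf I-\mathbf B_{\ell_1}).\tag{6}$$

This describes the nonlinear algorithm too. If a map has a fixed point $\mathbf x^*$ where its Jacobian has spectral radius below 1, that radius is the supremum of $\limsup_\tau\|\mathbf x^{(\tau)}-\mathbf x^*\|^{1/\tau}$ over the orbits converging to $\mathbf x^*$ [14, section 10.1].

The rate of mean shift is $r=\rho(\mathbf J)$, as in [2]. A schedule *beats* mean shift at $\mathbf x^*$ if $R<r$.

## 3 Cases where mean shift is fastest

**Theorem 1.** *At any nondegenerate mode of (1), $R\ge r$ in each of these cases:*

*(a) the schedule consists of $a\ge0$ ones followed by $b\ge1$ copies of a single length $\ell$, which includes all constant schedules;*

*(b) $D\le2$;*

*(c) the kernel is Gaussian or of Student type.*

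*Proof.* (a) Let $\mathbf e$ be a unit vector with $\mathbf J\mathbf e=r\mathbf e$. The eigenvalues of $\mathbf S$ lie in $[0,r]$, so

$$\mathbf e^T(\mathbf I-\mathbf B_\ell)\mathbf e=1-(1-r)\,\mathbf e^T\mathbf P_\ell\mathbf e\ge1-(1-r)(1+r+\dots+r^{\ell-1})=r^\ell.$$

The matrix $\mathbf W$ has the same eigenvalues as $\mathbf J^{a/2}(\mathbf I-\mathbf B_\ell)^b\mathbf J^{a/2}$. Since $\mathbf I-\mathbf B_\ell\succeq\mathbf 0$, Jensen's inequality gives

$$\rho(\mathbf W)\ge r^a\,\mathbf e^T(\mathbf I-\mathbf B_\ell)^b\mathbf e\ge r^{a+b\ell}=r^N.$$

(b), (c) In both cases there is an orthonormal basis in which $\mathbf S$ and $\mathbf J-\mathbf S$ have nonnegative entries. For $D\le2$, diagonalise $\mathbf S$ and, if necessary, reverse one basis vector. In case (c), $\mathbf S=s\mathbf J$, and we diagonalise $\mathbf J$.

We can then use the usual comparison argument for nonnegative matrices. By the Perron–Frobenius theorem, $\mathbf J\mathbf e=r\mathbf e$ for some nonzero $\mathbf e\ge\mathbf 0$. Start (4) at $\mathbf z_0=\mathbf e$. If $\mathbf z_i\ge r^i\mathbf e$ entrywise, then

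$$\mathbf z_{i+1}\ge r^i\mathbf S\mathbf e+r^i(\mathbf J-\mathbf S)\mathbf e=r^{i+1}\mathbf e.$$

Thus $\mathbf T_\ell\mathbf e\ge r^\ell\mathbf e$. By (4), each $\mathbf T_\ell$ has nonnegative entries. Hence $\mathbf T_{\ell_L}\cdots\mathbf T_{\ell_1}\mathbf e\ge r^N\mathbf e$, which implies $\rho(\mathbf W)\ge r^N$. ∎

In summary, a counterexample needs a varying inner loop, at least three dimensions, and a kernel other than the one in the reported experiment of [2].

## 4 A product of positive definite matrices with a small spectral radius

We use the schedule

$$(\underbrace{2,\dots,2}_{n_2},\,1,\,2,\,\underbrace{1,\dots,1}_{n_1}),\qquad N=n_1+2n_2+3.\tag{7}$$

For it, (6) becomes

$$\mathbf W=\mathbf X^{n_1}\mathbf Y\mathbf X\mathbf Y^{n_2},\qquad\mathbf X=\mathbf J,\qquad\mathbf Y=\mathbf J-\mathbf H^{1/2}\mathbf S\mathbf H^{1/2}.\tag{8}$$

The plan is to start with diagonal $\mathbf X$ and $\mathbf Y$ whose entries are sorted in slightly different orders. A small rotation of $\mathbf Y$ will then cancel all but the last two non-leading coefficients of the characteristic polynomial of $\mathbf W$. After that, $\rho(\mathbf W)$ is controlled by geometric means of the eigenvalues of $\mathbf X$ and $\mathbf Y$, which can be far below the largest ones.

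Let $d\ge2$ be even and $D=d+1$. Define a permutation $\psi$ of $\{1,\dots,D\}$ by $\psi(1)=2$, $\psi(d)=d-1$, $\psi(D)=D$ and, for $1<k<d$,

$$\psi(k)=k+2\quad(k\text{ even}),\qquad\psi(k)=k-2\quad(k\text{ odd}).$$

Its values are $2,1,3$ for $D=3$ and $2,4,1,6,3,5,7$ for $D=7$. It moves no index by more than 2.

For $1\le k<d$ put $U_k=\{1,\dots,k\}$ and $V_k=\psi(U_k)$. By induction on $k$, the set $V_k$ is obtained from $U_k$ by replacing one index $i_k$ with one index $j_k$, where

$$(i_k,j_k)=(k,k+1)\quad(k\text{ odd}),\qquad(i_k,j_k)=(k-1,k+2)\quad(k\text{ even}).\tag{9}$$

These pairs are distinct, and none contains $D$.

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma,\nu<1$. Let $\mathbf X=\operatorname{diag}(x_i)$ and $\mathbf Y_0=\operatorname{diag}(y_i)$ have diagonal entries in $[\nu,1]$, with*

$$x_{i+1}\le(1-\gamma)x_i,\qquad y_{\psi(i+1)}\le(1-\gamma)y_{\psi(i)}\qquad(1\le i<D).$$

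*Let $0<\alpha\le c\gamma^2\nu^2D^{-8}$ and $n_1,n_2\ge\gamma^{-1}\log(2^{D+3}\alpha^{-6})$. Then there is an orthogonal $\mathbf O$ with $\|\mathbf O-\mathbf I\|\le2D^2\alpha$ such that $\mathbf Y=\mathbf O\mathbf Y_0\mathbf O^T$ satisfies*

$$\rho(\mathbf X^{n_1}\mathbf Y\mathbf X\mathbf Y^{n_2})\le2\lambda,\qquad\lambda=(x_1\cdots x_d)^{\frac{n_1+1}d}(y_1\cdots y_d)^{\frac{n_2+1}d}.$$

*Proof.* Matrix norms are spectral norms, and the constants in $O(\cdot)$ are absolute. Let $\mathbf W$ be the product in the statement. Up to sign, the coefficients of its characteristic polynomial are the traces of the exterior powers $\Lambda^k\mathbf W$. We will make these vanish for $1\le k<d$.

*The rotations.* Put $\beta=D^2\alpha$. For $\mathbf a$ in the cube $[-3\beta^2,3\beta^2]^{d-1}$, let $\mathbf O=\exp\boldsymbol\Omega$, where

$$\boldsymbol\Omega=\alpha\boldsymbol\Omega_0+\sum_{k=1}^{d-1}a_k(\mathbf e_{i_k}\mathbf e_{j_k}^T-\mathbf e_{j_k}\mathbf e_{i_k}^T),\qquad\boldsymbol\Omega_0=\sum_{i=1}^d(\mathbf e_D\mathbf e_i^T-\mathbf e_i\mathbf e_D^T).$$

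Fix $k<d$ and drop the subscript from $U_k,V_k,i_k,j_k$. The space $\Lambda^k\mathbb R^D$ has an orthonormal basis $\mathbf e_F$ indexed by the $k$-element sets $F$.

We have $\hat{\mathbf O}:=\Lambda^k\mathbf O=\exp\tilde{\boldsymbol\Omega}$, where $\tilde{\boldsymbol\Omega}$ applies $\boldsymbol\Omega$ to each factor of a wedge product in turn and adds the results. The matrix $\tilde{\boldsymbol\Omega}$ is skew-symmetric, depends linearly on $\boldsymbol\Omega$, and has norm at most $k\|\boldsymbol\Omega\|$. Its entry between two sets is $\pm\Omega_{uv}$ if they differ by exchanging $u$ for $v$, and is zero otherwise.

For small $c$ we have $\|\alpha\tilde{\boldsymbol\Omega}_0\|\le\beta$ and $\|\tilde{\boldsymbol\Omega}-\alpha\tilde{\boldsymbol\Omega}_0\|\le3D^2\beta^2\le\beta$. Therefore

$$\|\hat{\mathbf O}-\mathbf I\|\le2\beta,\qquad\|\hat{\mathbf O}-\mathbf I-\tilde{\boldsymbol\Omega}\|\le2\beta^2,\qquad\|\hat{\mathbf O}-\mathbf I-\alpha\tilde{\boldsymbol\Omega}_0\|\le4D^2\beta^2.\tag{10}$$

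The case $k=1$ gives the required bound on $\|\mathbf O-\mathbf I\|$.

*The leading term of the trace.* Let $\hat{\mathbf X},\hat{\mathbf Y}_0,\hat{\mathbf Y}$ be the $k$th exterior powers of $\mathbf X,\mathbf Y_0,\mathbf Y$, each divided by its largest eigenvalue. The leading eigenvector of $\hat{\mathbf X}$ is $\mathbf e_U$, and that of $\hat{\mathbf Y}$ is $\mathbf y=\hat{\mathbf O}\mathbf e_V$. All their other eigenvalues lie in $(0,1-\gamma]$.

Let $q_k=\mathbf e_U^T\mathbf y$. By (9) and (10), there is a sign $\sigma_k$, independent of $\mathbf a$, with

$$|\sigma_kq_k-a_k|\le2\beta^2.\tag{11}$$

Replacing $\hat{\mathbf X}^{n_1}$ by $\mathbf e_U\mathbf e_U^T$ and $\hat{\mathbf Y}^{n_2}$ by $\mathbf y\mathbf y^T$, in a space of dimension at most $2^D$, gives

$$\operatorname{tr}(\hat{\mathbf X}^{n_1}\hat{\mathbf Y}\hat{\mathbf X}\hat{\mathbf Y}^{n_2})=q_k\,\mathbf e_U^T\hat{\mathbf Y}\hat{\mathbf X}\mathbf y+E_k,\qquad|E_k|\le2^{D+1}e^{-\gamma\min(n_1,n_2)}\le\frac{\alpha^6}4.$$

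Let $\xi=x_j/x_i$ and $\eta=y_i/y_j$. Both lie in $(0,1)$, and $\hat{\mathbf X}\mathbf e_V=\xi\mathbf e_V$, $\hat{\mathbf Y}_0\mathbf e_U=\eta\mathbf e_U$. Define

$$G_k=\big\langle(\hat{\mathbf Y}-\eta\mathbf I)\mathbf e_U,\ (\hat{\mathbf X}-\xi\mathbf I)\mathbf y\big\rangle,\qquad b_k=\xi+\eta-\xi\eta\in(0,1).$$

Expanding with $\hat{\mathbf X}\mathbf e_U=\mathbf e_U$ and $\hat{\mathbf Y}\mathbf y=\mathbf y$ gives $\mathbf e_U^T\hat{\mathbf Y}\hat{\mathbf X}\mathbf y=G_k+b_kq_k$. So $\operatorname{tr}\Lambda^k\mathbf W=0$ if and only if

$$b_kq_k^2+G_kq_k+E_k=0.\tag{12}$$

*The linear coefficient does not vanish.* This is the purpose of the last coordinate. By (10),

$$(\hat{\mathbf X}-\xi\mathbf I)\mathbf y=(\hat{\mathbf X}-\xi\mathbf I)(\hat{\mathbf O}-\mathbf I)\mathbf e_V=\alpha(\hat{\mathbf X}-\xi\mathbf I)\tilde{\boldsymbol\Omega}_0\mathbf e_V+O(D^2\beta^2),$$

$$(\hat{\mathbf Y}-\eta\mathbf I)\mathbf e_U=\hat{\mathbf O}(\hat{\mathbf Y}_0-\eta\mathbf I)(\hat{\mathbf O}^T-\mathbf I)\mathbf e_U=-\alpha(\hat{\mathbf Y}_0-\eta\mathbf I)\tilde{\boldsymbol\Omega}_0\mathbf e_U+O(D^2\beta^2).$$

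Both vectors have norm $O(\beta)$.

The vector $\tilde{\boldsymbol\Omega}_0\mathbf e_U$ is a signed sum of the $\mathbf e_F$ obtained by replacing one element of $U$ with $D$, and likewise for $V$. The only set that occurs in both sums is $(U\cap V)\cup\{D\}$. At that set, the diagonal entries of $\hat{\mathbf X}$ and $\hat{\mathbf Y}_0$ are $x_D/x_i$ and $y_D/y_j$. Hence

$$|G_k|=\alpha^2\,\frac{(x_j-x_D)(y_i-y_D)}{x_iy_j}+O(D^8\alpha^3).$$

The fraction is at least $\gamma^2\nu^2$. For small enough $c$ it follows that $|G_k|\ge\frac12\alpha^2\gamma^2\nu^2\ge\alpha^3$ on the whole cube.

*Solving all the equations together.* Since $|4b_kE_k|\le G_k^2$, the function

$$q_k^*(\mathbf a)=\frac{-2E_k}{G_k\big(1+\sqrt{1-4b_kE_k/G_k^2}\big)}$$

is real and continuous on the cube. It is a root of $b_kq^2+G_kq+E_k$, and $|q_k^*|\le\alpha^3/2<\beta^2$. By (11), the function $\sigma_k(q_k-q_k^*)$ is positive on the face $a_k=3\beta^2$ and negative on the face $a_k=-3\beta^2$.

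The Poincaré–Miranda theorem [10] states that continuous functions with these signs, one for each coordinate of a cube, have a common zero. At that zero, (12) holds for every $k<d$.

*The spectral radius.* The characteristic polynomial of $\mathbf W$ is now

$$z^D+(\operatorname{tr}\Lambda^d\mathbf W)\,z-\det\mathbf W.$$

Because $x_D$ and $y_D$ are the smallest entries, $|\operatorname{tr}\Lambda^d\mathbf W|\le D\|\Lambda^d\mathbf W\|\le D\lambda^d$ and $0<\det\mathbf W\le\lambda^D$. A root with $|z|>2\lambda$ would give $2^d<D+\frac12=d+\frac32$, which is false for $d\ge2$. ∎

A kernel cannot produce every pair $\mathbf X,\mathbf Y$. By (3), $\mathbf S$ lies between $(\inf s)\mathbf J$ and $(\sup s)\mathbf J$. The next lemma shows that any interval of values of $s$, however short, leaves enough room.

Fix $[s_0-\delta,s_0+\delta]\subset[0,1)$ with $\delta>0$, and put $h=\delta/10$. For $r\in(0,1)$ and odd $D=d+1\ge3$, define

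$$\mathbf J=\operatorname{diag}(x_1,\dots,x_D),\qquad\frac{x_i}{1-x_i}=\frac r{1-r}\,e^{-(i-1)h},\qquad\bar x=(x_1\cdots x_d)^{1/d}.\tag{13}$$

Then $\rho(\mathbf J)=r$, and

$$\bar x<r,\qquad\bar x\le\frac{e^{-(D-2)h/2}}{1-r},\qquad\operatorname{tr}\mathbf J\le\frac r{(1-r)(1-e^{-h})}.\tag{14}$$

**Lemma 3.** *There is an integer*

$$n_0\le\frac{C_\delta}{1-r}\Big(D+\log\frac1{r(1-r)}\Big),$$

*with $C_\delta$ depending only on $\delta$, for which the following holds. For all $n_1,n_2\ge n_0$ there is a symmetric $\mathbf S$ with $(s_0-\delta)\mathbf J\preceq\mathbf S\preceq(s_0+\delta)\mathbf J$ such that the matrix (8) satisfies $\rho(\mathbf W)\le2\bar x^{\,n_1+n_2+2}$.*

*Proof.* Let $\phi(x)=x-s_0x(1-x)$. On $(0,1)$ we have $x^2\le\phi(x)\le x$ and $0<\phi'\le2$, and $\phi(x)/x$ is nondecreasing. Put $y_{\psi(i)}=\phi(x_i)$. From (13),

$$e^{-h}\le\frac{x_{i+1}}{x_i}=\frac1{1+(1-x_i)(e^h-1)}\le1-\frac{(1-r)h}2.$$

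So Lemma 2 applies with $\mathbf X=\mathbf J$, $\gamma=(1-r)h/2$, $\nu=x_D^2$ and

$$\alpha=\min\Big\{c\gamma^2\nu^2D^{-8},\ \frac{\delta(1-r)x_D}{8D^2}\Big\}.$$

Since $x_D\ge re^{-Dh}$, its threshold for $n_1,n_2$ has the stated size. Since $\phi(x)\le x$, its bound $2\lambda$ is at most $2\bar x^{\,n_1+n_2+2}$.

Take the resulting $\mathbf Y$ and define $\mathbf S=\mathbf H^{-1/2}(\mathbf J-\mathbf Y)\mathbf H^{-1/2}$, in agreement with (8). Then

$$\mathbf S-s_0\mathbf J=\mathbf H^{-1/2}(\phi(\mathbf J)-\mathbf Y)\mathbf H^{-1/2}.$$

It remains to show that $\phi(\mathbf J)-\mathbf Y$ lies between $\pm\delta\mathbf J\mathbf H$.

If the odds $x'/(1-x')$ equal $e^u$ times the odds of $x$, then

$$|x'-x|=\frac{x(1-x)|e^u-1|}{1-x+xe^u}\le x(1-x)(e^{|u|}-1).$$

As $\psi$ moves indices by at most 2 and $h\le\frac1{20}$, this gives

$$|y_i-\phi(x_i)|\le2(e^{2h}-1)x_i(1-x_i)\le\tfrac\delta2x_i(1-x_i).$$

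Also $\|\mathbf Y-\mathbf Y_0\|\le4D^2\alpha\le\frac\delta2(1-r)x_D\le\frac\delta2\min_ix_i(1-x_i)$. Adding the two bounds completes the proof. ∎

## 5 Schedules that are faster than mean shift

We now turn these matrices into data sets.

**Lemma 4.** *Let $t_1,t_2>0$, and write $s_j=s(t_j)$ and $\theta_j=\theta(t_j)$. Let $\mathbf J_1,\mathbf J_2\succeq\mathbf 0$ with $\mathbf J_1+\mathbf J_2\prec\mathbf I$, and put $\boldsymbol\Gamma=\mathbf J_1/\theta_1+\mathbf J_2/\theta_2$. If $\boldsymbol\Gamma\prec\mathbf I$, there is a mixture (1) with $M\le4D+1$ that has a nondegenerate mode at the origin, at which*

$$\mathbf J=\mathbf J_1+\mathbf J_2,\qquad\mathbf S=s_1\mathbf J_1+s_2\mathbf J_2.$$

*If $\operatorname{tr}\boldsymbol\Gamma<1$, all its covariances can be taken equal to $\mathbf I$.*

*Proof.* Take a spectral decomposition of each $\mathbf J_j$. For each term $\kappa\mathbf u\mathbf u^T$ in it, with $\kappa>0$ and $\|\mathbf u\|=1$, place two components at $\pm\sqrt{t_j}\,\mathbf u$. Give each the weight $\kappa/(4t_jK''(t_j))$ and the inverse covariance

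$$\boldsymbol\Sigma^{-1}=\mathbf u\mathbf u^T+\zeta(\mathbf I-\mathbf u\mathbf u^T),\qquad\zeta>0.$$

At the origin, this pair contributes $(\kappa/\theta_j)\boldsymbol\Sigma^{-1}$ to $\mathbf A$. All the pairs together contribute

$$\mathbf A_0=(1-\zeta)\boldsymbol\Gamma+\zeta(\operatorname{tr}\boldsymbol\Gamma)\mathbf I.$$

Take $\zeta=1$ if $\operatorname{tr}\boldsymbol\Gamma<1$, and $\zeta$ small otherwise. In both cases $\mathbf A_0\prec\mathbf I$.

Add a component at the origin with $-c_0K'(0)\boldsymbol\Sigma_0^{-1}=\mathbf I-\mathbf A_0$. When $\zeta=1$, this allows $\boldsymbol\Sigma_0=\mathbf I$. Now $\mathbf A=\mathbf I$, and the origin is stationary by symmetry. By (3), each pair contributes $\kappa\mathbf u\mathbf u^T$ to $\mathbf J$ and $s_j\kappa\mathbf u\mathbf u^T$ to $\mathbf S$, and the added component contributes to neither. The Hessian is $-2(\mathbf I-\mathbf J)\prec\mathbf 0$. ∎

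**Theorem 5.** *Suppose $K$ is neither Gaussian nor of Student type, and let $0<\epsilon<\frac12$. Each of the following occurs at a nondegenerate mode, for a schedule of the form (7). The constant $r_0$ and the implied constants depend only on $K$.*

*(a) In every dimension $D\ge3$, some standard estimate has $R<r$.*

*(b) In some dimension $D=O(\log\frac1\epsilon)$, some standard estimate has $r>r_0>0$ and $R<\epsilon$.*

*(c) Some mixture with full covariances and $D,M=O(\log\frac1\epsilon)$ has*

$$r>1-\epsilon,\qquad R<\epsilon,\qquad N=O\big(\tfrac1\epsilon\log\tfrac1\epsilon\big).\tag{15}$$

*Moreover, with absolute implied constants:*

*(d) In some dimension $D=O(\log\frac1\epsilon)$, some standard estimate with the kernel $\frac12\mathcal N(\mathbf 0,\mathbf I)+\frac12\mathcal N(\mathbf 0,2\mathbf I)$ satisfies (15).*

*In all four cases, the inequalities persist under sufficiently small perturbations of the data.*

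*Proof.* A nondegenerate mode persists and moves continuously when the points, weights and covariances are perturbed. For a fixed schedule, $r$ and $R$ are then continuous too. This proves the last assertion.

It also lets us ignore the requirement of equal weights. Given an example with all $\boldsymbol\Sigma_m=\mathbf I$, approximate its weights by rationals and repeat each point the corresponding number of times. The copies can then be moved slightly apart.

In each case we will choose $t_1,t_2>0$ with $s_1\ne s_2$, and an interval $[s_0-\delta,s_0+\delta]$ lying between $s_1$ and $s_2$. We take $\mathbf J$ from (13) and $\mathbf S$ from Lemma 3, and set

$$\mathbf J_2=\frac{\mathbf S-s_1\mathbf J}{s_2-s_1}\succeq\mathbf 0,\qquad\mathbf J_1=\mathbf J-\mathbf J_2\succeq\mathbf 0.$$

Lemma 4 then realises $\mathbf J$ and $\mathbf S$, provided its condition on $\boldsymbol\Gamma$ holds.

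In cases (b)–(d) we use $n_1=n_2=n_0$, so $N=3(n_0+1)$. By Lemma 3 and (14),

$$R\le2\bar x^{2/3}\le\frac{2e^{-(D-2)h/3}}{1-r}.$$

We take $D$ to be the least odd integer above $2+\frac3h\log\frac2{\epsilon(1-r)}$, which makes $R<\epsilon$.

*Cases (a) and (b).* As $s$ is continuous and not constant, there are $t_1,t_2>0$ with $s_1<s_2$. Use the interval $[s_1,s_2]$. By (14), we can fix $r>0$, depending only on $K$, such that $\operatorname{tr}\mathbf J<\min(\theta_1,\theta_2)$ in every dimension. Then $\operatorname{tr}\boldsymbol\Gamma<1$. This proves (b), with $r_0=r/2$.

For (a), take $D=3$ and $n_2=n_0$. As $n_1\to\infty$, the bound $(2\bar x^{\,n_1+n_2+2})^{1/N}$ on $R$ tends to $\bar x<r$, so a large $n_1$ suffices. For $D>3$, append zero coordinates to the data. This pads $\mathbf J$, $\mathbf S$ and each $\mathbf T_\ell$ with zeros and leaves both rates unchanged.

*Case (c).* The second derivative of $x\mapsto K(x^2)$ is $2K'(x^2)(1-\theta(x^2))$. A positive, nonconstant function on $\mathbb R$ cannot be concave, so some $t_1>0$ has $\theta_1>1$. Choose $t_2>0$ with $s_2\ne s_1$, and choose $\omega\in(0,1]$ with $1/\theta_1+\omega/\theta_2\le1$.

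Use the interval with endpoints $s_1$ and $s_1+\omega(s_2-s_1)$. Then $\mathbf J_2\preceq\omega\mathbf J$, so $\boldsymbol\Gamma\preceq\mathbf J\prec\mathbf I$ for every $r$ and $D$. Take $r=1-\epsilon/2$. The bounds on $N$ and $M$ follow from Lemmas 3 and 4.

*Case (d).* Here $K(t)=e^{-t/2}+2^{-D/2}e^{-t/4}$. The two terms are equal at $t_2=2D\log2$, where $K:K':K''=2:-\frac34:\frac5{16}$. Hence $s_2=\frac1{10}$ and $\theta_2=\frac53D\log2>D$.

As $t\to\infty$, $s(t)\to0$ and $\theta(t)\to\infty$. So some $t_1$ has $s_1\le\frac1{20}$ and $\theta_1>D$. The interval $[\frac1{20},\frac1{10}]$ therefore serves in every dimension, and $\operatorname{tr}\boldsymbol\Gamma<\operatorname{tr}\mathbf J/D<1$. Again take $r=1-\epsilon/2$. ∎

Theorems 1(c) and 5(a) together characterise the kernels in our class for which the suggestion of [2] holds: *in each dimension $D\ge3$, mean shift is unbeaten by every schedule on every data set if and only if the kernel is Gaussian or of Student type.*

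The order of the steps is essential. Exchanging the two middle entries of (7) gives, up to a cyclic shift, a schedule covered by Theorem 1(a). On the data sets of (15), this one exchange raises the rate from below $\epsilon$ to above $1-\epsilon$.

## 6 Limits of the speedup

The examples use a growing dimension and a long cycle. Both are necessary.

**Theorem 6.** *Consider any schedule, with largest entry $\ell_{\max}$, at a nondegenerate mode of (1).*

*(a) $1-R\le(10\ell_{\max})^D(1-r)$.*

*(b) $\|\mathbf W\|\ge1-\sqrt{N(1-r)}$.*

*(c) If $R^N\le\frac1{4D}$, then $N>\frac1{4D(1-r)}$.*

*Proof.* (a) Let $1-r=h_1\le\dots\le h_D$ be the eigenvalues of $\mathbf H$. Let $k$ be the first index with $h_{k+1}\ge10\ell_{\max}h_k$, or $k=D$ if there is none. Put $b=5\ell_{\max}h_k$. Then $b\le(10\ell_{\max})^D(1-r)$, so it suffices to prove $R\ge1-b$ when $b<1$.

Split $\mathbf z=\mathbf z'+\mathbf z''$ into its components along the first $k$ eigenvectors and along the rest. Let $F(\mathbf z)=\|\mathbf z'\|^2-\|\mathbf z''\|^2$. For any $\mathbf B=\mathbf B_\ell$ in the schedule, (5) gives

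$$\|\mathbf B\mathbf z\|^2\le\mathbf z^T\mathbf B\mathbf z\le3\,\mathbf z'^T\mathbf B\mathbf z'+\tfrac32\,\mathbf z''^T\mathbf B\mathbf z''.$$

The symmetry of $\mathbf B$ cancels the cross terms in the following expansion:

$$\begin{aligned}F(\mathbf z-\mathbf B\mathbf z)&=F(\mathbf z)-2\,\mathbf z'^T\mathbf B\mathbf z'+2\,\mathbf z''^T\mathbf B\mathbf z''+F(\mathbf B\mathbf z)\\&\ge F(\mathbf z)-5\,\mathbf z'^T\mathbf B\mathbf z'+\tfrac12\,\mathbf z''^T\mathbf B\mathbf z''\\&\ge(1-b)F(\mathbf z).\end{aligned}$$

The second line uses $F(\mathbf B\mathbf z)\ge-\|\mathbf B\mathbf z\|^2$. The third uses $\mathbf H\preceq\mathbf B\preceq\ell_{\max}\mathbf H$ and the choice of $k$.

For a unit vector with $\mathbf z''=\mathbf 0$, we obtain $\|\mathbf W^n\mathbf z\|^2\ge(1-b)^{nL}$ for all $n$. As $L\le N$, this gives $R\ge\sqrt{1-b}\ge1-b$.

(b) Let $\mathbf z_0=\mathbf e$ be a unit vector with $\mathbf H\mathbf e=(1-r)\mathbf e$, and put $\mathbf z_j=(\mathbf I-\mathbf B_{\ell_j})\mathbf z_{j-1}$. By (5),

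$$\mathbf e^T\mathbf B_{\ell_j}\mathbf e\le\ell_j(1-r),\qquad\mathbf z_{j-1}^T\mathbf B_{\ell_j}\mathbf z_{j-1}\le\|\mathbf z_{j-1}\|^2-\|\mathbf z_j\|^2.$$

Summed over $j$, these are at most $N(1-r)$ and $1$. The Cauchy–Schwarz inequality gives

$$1-\|\mathbf W\|\le1-\mathbf e^T\mathbf z_L=\sum_{j=1}^L\mathbf e^T\mathbf B_{\ell_j}\mathbf z_{j-1}\le\sqrt{N(1-r)}.$$

(c) By (5), $\|\mathbf W\|\le1$. The $k$th coefficient of the characteristic polynomial of $\mathbf W$ has modulus at most $\binom Dk\rho(\mathbf W)^k$. The Cayley–Hamilton theorem then gives

$$\|\mathbf W^D\|\le(1+\rho(\mathbf W))^D-1\le e^{1/4}-1<\tfrac12.$$

Applying (b) to $D$ repetitions of the schedule yields $DN(1-r)>\frac14$. ∎

In summary, suppose a schedule of ones and twos has $R<\epsilon<\frac12$ at a mode where $r>1-\epsilon$. Part (a) forces $D>\log_{20}\frac1{2\epsilon}$, so the dimension in Theorem 5(c) and (d) is optimal up to a constant factor. If $D=O(\log\frac1\epsilon)$ and $\epsilon$ is small, part (c) forces $N=\Omega\big(1/(\epsilon\log\frac1\epsilon)\big)$. The cycle length in (15) is within a factor $O(\log^2\frac1\epsilon)$ of this.

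## 7 Conclusion

Whether mean shift always has the best local rate among the cyclic schedules of its generalised EM family depends on the ratio $KK''/K'^2$. If this ratio is constant, the Jacobians of all the outer steps commute, and out-of-date responsibilities cannot improve the rate. This agrees with the Student's $t$ experiment in [2]. For every other log-convex kernel the Jacobians need not commute, and from dimension 3 upwards a schedule can exploit this. With full covariances and lengths 1 and 2, the largest possible ratio $(1-R)/(1-r)$ grows exponentially with the dimension, although no step ever decreases the density.

The examples do not provide a practical acceleration. The data are tuned to the schedule, and we have not bounded from below either the allowed perturbations or the neighbourhood of the mode in which the asymptotic rate is visible. By Theorem 6(b), any schedule also needs of the order of $1/(1-r)$ iterations to halve the worst linearised error, measured in the norm given by the Hessian. Our results do not cover rules that choose the length of the inner loop from the iterates, or the behaviour far from a mode.
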